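# Almost-linear discretizations of hard spheres via clique sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-sphere model in a cube $\mathbb V\subset\mathbb R^d$ can be approximated by a hard-core model on a finite geometric graph. We ask how small this graph can be if its vertices may be chosen and weighted freely. For fixed $d\ge2$ and an arbitrarily large fixed $\lambda_0$, we show that $|\mathbb V|\cdot(|\mathbb V|/\varepsilon)^{o(1)}$ weighted points reproduce the partition function within a factor $\mathrm e^{\pm\varepsilon}$, simultaneously for all fugacities in $[0,\lambda_0]$. The points and weights are computed in deterministic polynomial time, and a randomized variant also reproduces the Gibbs distribution. Earlier discretizations are at least quadratic in the volume.

The result follows from a sparsification theorem for hard-core models whose graph is partitioned into cliques of bounded weight, each adjacent to boundedly many others. No decay of correlations is assumed.

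We also show that the uniform grid is far less accurate. For each fixed fugacity, its worst-case error per unit volume at resolutions of order $\rho$ is $\Omega(\rho^{-2})$ for $d\ge 2$ and $\Theta(\rho^{-2})$ for $d\ge5$. The lower bound contradicts an estimate stated in the literature.

## 1 Introduction

The hard-sphere model is the simplest description of a gas whose particles take up space. Fix $d\ge2$, let $\mathbb V=[0,\ell)^d$ with $\ell\ge1$, and let $\sigma$ be the diameter of a ball of volume one. The *Gibbs distribution* at fugacity $\lambda$ is the law of a Poisson process of intensity $\lambda$ on $\mathbb V$, given that all its points are at distance at least $\sigma$ from each other. The *partition function* is
$$
Z(\mathbb V,\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\mathbb V^k}\prod_{i<j}\mathbf 1\{|x_i-x_j|\ge\sigma\}\,\mathrm dx .
$$

Friedrich, Göbel, Krejca and Pappik [1] gave a randomized polynomial-time approximation of $Z(\mathbb V,\lambda)$ for $\lambda<\mathrm e/2^d$. Efficient algorithms now reach a larger spectral threshold [4], and there is a deterministic quasi-polynomial algorithm under a zero-freeness assumption [5]. We know of no polynomial-time algorithm for large $\lambda$.

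The approach of [1] replaces $\mathbb V$ by a very fine grid. The resulting graph is huge, but it is covered by only $O(|\mathbb V|)$ cliques, and the algorithm updates one clique at a time. We ask whether these cliques need to be large in the first place: *how many vertices must each clique keep, if we may choose and reweight them?*

A *hard-core representation* consists of a finite set $X\subset\mathbb V$ and weights $w\colon X\to\mathbb R_{>0}$. The graph $G_X$ joins distinct points at distance less than $\sigma$, and
$$
Z(G_X,\lambda w)=\sum_{I\text{ independent in }G_X}\ \prod_{x\in I}\lambda w(x).
$$
Since the interaction is discontinuous, one might expect the error to decay like a fixed power of the number of points per unit volume. Our main result is that it can be made to decay faster than every power.

**Theorem 1.** *Fix $d\ge2$ and $\lambda_0>0$. For all $\ell\ge1$ and $\eta\in(0,1/2]$ there is a hard-core representation $(X,w)$ with*
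$$
|X|\le|\mathbb V|\cdot\exp\Big(O\big((\ln(1/\eta))^{1-1/d}\big)\Big)
$$
*such that, for all $\lambda\in[0,\lambda_0]$,*
$$
\big|\ln Z(G_X,\lambda w)-\ln Z(\mathbb V,\lambda)\big|\le\eta|\mathbb V| .
$$
*It can be computed deterministically in time polynomial in $|\mathbb V|$ and $1/\eta$.*

*There is also a randomized algorithm, with polynomial expected running time, whose output always has these properties and satisfies the following for some $\rho\in\Theta(1/\eta)$ and all $\lambda\in[0,\lambda_0]$. Draw $(X,w)$, draw an independent set from the hard-core model $(G_X,\lambda w)$, and shift its points by independent uniform vectors in $[0,1/\rho)^d$. The law of the result is within total variation distance $\eta|\mathbb V|$ of the hard-sphere Gibbs distribution.*

Taking $\eta=\varepsilon/(2|\mathbb V|)$ gives the size $|\mathbb V|(|\mathbb V|/\varepsilon)^{o(1)}$ stated in the abstract. For constant $\varepsilon$, the exponent of $|\mathbb V|$ in the sampling statement is optimal, because a typical configuration has $\Omega(|\mathbb V|)$ particles.

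For a single $\lambda$, the mere existence of a small instance with the right partition function is trivial: one vertex of a suitable weight will do. The content of Theorem 1 is that one instance serves a whole interval of fugacities, that it is found efficiently without knowing $Z(\mathbb V,\lambda)$, and that it preserves the distribution. The interval may contain phase transitions.

### 1.1 Uniform grids and their limits

Call $(\ell,\rho)$ *admissible* if $\ell\ge1$, $\rho\ge2$ and $\rho\ell\in\mathbb N$. The representation of [1] at resolution $\rho$ has $X=\rho^{-1}\mathbb Z^d\cap\mathbb V$ and $w\equiv\rho^{-d}$. We denote its graph by $G_\rho$ and put
$$
\operatorname{err}(\ell,\rho)=\frac1{|\mathbb V|}\big|\ln Z(G_\rho,\lambda\rho^{-d})-\ln Z(\mathbb V,\lambda)\big| .
$$

The analysis in [1] needs a resolution that is superexponential in $|\mathbb V|$. Friedrich, Göbel, Katzmann, Krejca and Pappik [3] showed that, at any fugacity, $O(|\mathbb V|^2/\varepsilon^2)$ independent uniform points give relative error $\varepsilon$ with constant probability. In [2], the same authors state a quadratic bound for the grid. They also argue, from the ideal gas with equal weights, that quadratic size is necessary for general hard-constraint processes. That argument does not cover weighted representations of hard spheres.

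The grid in fact behaves as follows.

**Theorem 2.** *Fix $d\ge2$ and $\lambda>0$.*

1. *For all sufficiently large $\ell_0$ and $\rho_0$, some admissible $(\ell,\rho)\in[\ell_0,2\ell_0]\times[\rho_0,2\rho_0]$ has $\operatorname{err}(\ell,\rho)\in\Omega(\rho^{-2})$. Moreover, $\rho^d\operatorname{err}(\ell,\rho)$ is unbounded over admissible pairs with $\ell\in[\ell_0,2\ell_0]$.*
2. *Uniformly over admissible pairs, $\operatorname{err}(\ell,\rho)\in O(\rho^{-2})$ if $d\ge5$, and $\operatorname{err}(\ell,\rho)\in O(\rho^{-2}\ln^2\rho)$ if $d=4$.*

Thus a guarantee that holds for all sufficiently fine grids requires $\Omega(|\mathbb V|^{1+d/2})$ points for constant relative error, and this many suffice if $d\ge5$. Individual resolutions may do better.

Theorem 4.8 in the arXiv version of [2] implies $\operatorname{err}(\ell,\rho)\in O(\rho^{-d})$ for bounded $\ell$. By part 1, this cannot hold for any $d\ge2$. The weaker bound $O(\rho^{-1})$ is true (Lemma 7), so grids of polynomial size remain sufficient.

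### 1.2 Sparsifying clique covers

Theorem 1 follows from a statement that involves no geometry. A *disjoint clique cover* of a graph $G$ is a partition of its vertices into cliques $\Lambda_1,\dots,\Lambda_m$. Its *quotient* is the graph on $[m]$ in which two nodes are adjacent if an edge of $G$ joins their cliques. Its *VC dimension* is the largest VC dimension of the set systems $\{N(x)\cap\Lambda_{a'}:x\in\Lambda_a\}$ with $a\ne a'$, where $N(x)$ is the neighborhood of $x$. We write $w(\Lambda_a)$ for the total weight of $\Lambda_a$, and $\mu_{\lambda w}$ for the Gibbs distribution of the hard-core model $(G,\lambda w)$.

**Theorem 3.** *Fix integers $D,z\ge2$. Let $G$ be a graph with nonnegative rational weights $w$ and a disjoint clique cover of size $m$ whose quotient has maximum degree at most $D$. Suppose that $|\Lambda_a|\le n$ and $1+w(\Lambda_a)\le z$ for all $a$. Let $L,b\ge1$ be integers such that every ball of radius $L$ in the quotient has at most $b$ nodes.*

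*For each $\eta\in(0,1]$ there are nonnegative weights $w'$ with $w'(\Lambda_a)=w(\Lambda_a)$ for all $a$ and with at most*
$$
3b\,\big(C^b n/\eta^2\big)^{1/L}
$$
*nonzero entries per clique, where $C=C(z)$, such that for all $\lambda\in[0,1]$*
$$
|\ln Z(G,\lambda w')-\ln Z(G,\lambda w)|\le\eta m .
$$
*They can be computed deterministically in time polynomial in the input size, $1/\eta$ and $(n+1)^b$. If the VC dimension is bounded by a fixed constant, then $(n+1)^b$ can be replaced by $2^b$.*

*Within the same expected time one can draw random weights $w'$ that always have these properties and satisfy*
$$
\mathrm e^{-\eta m}\mu_{\lambda w}(I)\le\mathbb E[\mu_{\lambda w'}(I)]\le\mathrm e^{\eta m}\mu_{\lambda w}(I)
$$
*for all independent sets $I$ and all $\lambda\in[0,1]$.*

For constant $L$ we may take $b=(D+1)^L$. Hence, whatever the edges between adjacent cliques are, every clique can be reduced to $O((n/\eta^2)^{1/L})$ vertices in polynomial time.

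The closest results that we know rely on weak dependence. Anari, Dereziński, Vuong and Yang [6] sparsify the ground set of a distribution that is entropically independent, given estimates of its marginals. Yin and Zhang [7] compress the tree recursion to obtain deterministic algorithms at high temperature. Theorem 3 needs neither marginals nor a mixing condition.

### 1.3 Analyzing spectral decay

An independent set meets a clique at most once, so the partition function is affine in the weights of any one clique. Its coefficients depend on the entire graph and may be hard to compute. We show that the coefficient vector lies close to a low-dimensional space that is determined by a ball of radius $L$ around the clique.

The reason is that the rest of the graph acts on the clique through a product of $L$ transfer matrices. A bound on the Frobenius norm makes the $K$-th singular value of each factor decay like $K^{-1/2}$, and so that of the product decays like $K^{-L/2}$. The fugacity affects the prefactor but not this exponent. Carathéodory's theorem then gives sparse weights that agree with the old ones on the dominant subspace.

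Several ingredients have precedents. The last step is Tchakaloff's construction of cubature rules [8], which Hayakawa, Oberhauser and Lyons [9] combine with eigenvalue decay. Its unbiased form is akin to the cube method of Deville and Tillé [10]. Truncating a state space to the dominant eigenvectors of its environment is the idea behind the density matrix renormalization group [11, 12]. For bounded VC dimension, we compute the subspace by chaining along nets and truncating by total level, as in Smolyak's sparse grids [13].

### 1.4 Outlook

We do not know whether polylogarithmically many points per unit volume suffice, or whether the weights in Theorem 1 can be made equal. Our construction takes polynomial rather than almost-linear time, so by itself it does not speed up the known algorithms at small fugacity. The exact rate of the grid for $d\in\{2,3\}$ also remains open. In these dimensions, the sum in Lemma 10 contains Gauss's circle and sphere problems as special cases.

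## 2 Preliminaries

We write $A\lesssim B$ for $A\in O(B)$. Implied constants depend only on the parameters declared fixed. Inputs to algorithms are rational, and running times are also polynomial in their bit lengths.

### 2.1 The multivariate hard-core model

For a set $I$ of vertices, put $w^I=\prod_{x\in I}w(x)$. Then $Z(G,\lambda w)=\sum_I\lambda^{|I|}w^I$, where $I$ ranges over independent sets, and $\mu_{\lambda w}(I)=\lambda^{|I|}w^I/Z(G,\lambda w)$. We write $N[x]=N(x)\cup\{x\}$. Deleting vertices does not increase the partition function. Vertices of weight zero may be deleted freely.

### 2.2 Singular values, packings and smoothing

Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of a matrix $M$, padded with zeros, so that $\|M\|_F^2=\sum_js_j(M)^2$. Horn's inequality [14] states that $\prod_{j\le K}s_j(MM')\le\prod_{j\le K}s_j(M)s_j(M')$. Together with the inequality of arithmetic and geometric means, it gives
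$$
s_K(M_0\cdots M_{L-1})^2\le\prod_{i=0}^{L-1}\frac{\|M_i\|_F^2}{K}. \tag{1}
$$

Haussler's packing bound [15] concerns a set system of VC dimension at most $\nu$ on a probability space. For $t\in(0,1]$, a subfamily whose pairwise symmetric differences have measure greater than $t$ has at most $\mathrm e(\nu+1)(2\mathrm e/t)^\nu$ members.

Finally, write $e(t)=\exp(2\pi\mathrm it)$. Let $F_1,F_2$ be the distribution functions of two finite measures on $\mathbb R$ with equal mass, the second of which has a bounded density. Esseen's inequality [16, Section XVI.3] states that, for all $A>0$,
$$
\sup|F_1-F_2|\lesssim\int_0^A\Big|\int e(\alpha s)\,\mathrm d(F_1-F_2)(s)\Big|\frac{\mathrm d\alpha}\alpha+\frac{\sup F_2'}A. \tag{2}
$$

## 3 Sparsification of clique covers

Throughout this section we work in the setting of Theorem 3. Fix a node $o$ of the quotient. Write $Z(\lambda)=Z(G,\lambda w)$, and put $Z_x(\lambda)=Z(G-N[x],\lambda w)$ for $x\in\Lambda_o$. Then
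$$
Z(\lambda)=Z(G-\Lambda_o,\lambda w)+\lambda\sum_{x\in\Lambda_o}w(x)Z_x(\lambda). \tag{3}
$$
None of the partition functions on the right depends on the weights in $\Lambda_o$, and each is at most $Z(\lambda)$.

### 3.1 Transfer-matrix representation

*Layer $i$* is the union of the cliques at distance $i$ from $o$ in the quotient. Let $m_i$ be the number of these cliques, so that $m_1+\dots+m_L\le b-1$. Edges of $G$ lie within a layer or join consecutive layers.

For $x,x'\in\Lambda_o$, define
$$
\Gamma(x,x')=\sum_{I,J,J'}w^Iw^Jw^{J'} . \tag{4}
$$
Here $I$ is a subset of layer $L$, and $J,J'$ are subsets of the union of layers $1,\dots,L-1$. We require that $|J|=|J'|$ and that both $\{x\}\cup J\cup I$ and $\{x'\}\cup J'\cup I$ are independent. The matrix $\Gamma$ depends only on the ball of radius $L$ around $o$, and not on $\lambda$.

**Lemma 4.** *The matrix $\Gamma$ is positive semidefinite, and its $K$-th largest eigenvalue is at most $nz^{2b}(b/K)^L$. Moreover, for all $u\in\mathbb R^{\Lambda_o}$ and $\lambda\in[0,1]$,*
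$$
\Big|\sum_{x\in\Lambda_o}u(x)Z_x(\lambda)\Big|\le\sqrt{bz^b\,u^{\mathsf T}\Gamma u}\cdot Z(\lambda).
$$

*Proof.* For $1\le i\le L$, let $\mathcal S_i$ be the set of pairs $(I,t)$, where $I$ is an independent set in layer $i$ and $t\in\{0,\dots,b-1\}$. The counter $t$ records the number of vertices chosen so far.

Define $M_0\in\mathbb R^{\Lambda_o\times\mathcal S_1}$ and, for $1\le i<L$, $M_i\in\mathbb R^{\mathcal S_i\times\mathcal S_{i+1}}$ by
$$
\begin{aligned}
M_0(x,(I,t))&=\sqrt{w^I}\;\mathbf 1\{t=|I|,\ \{x\}\cup I\text{ independent}\},\\
M_i((I,t),(I',t'))&=\sqrt{w^Iw^{I'}}\;\mathbf 1\{t'=t+|I'|,\ I\cup I'\text{ independent}\}.
\end{aligned}
$$
Let $T=M_0\cdots M_{L-1}$. Then $T(x,(I,t))=\sqrt{w^I}\sum_Jw^J$. The sum is over subsets $J$ of layers $1,\dots,L-1$ such that $|J|+|I|=t$ and $\{x\}\cup J\cup I$ is independent. Hence $\Gamma=TT^{\mathsf T}$.

The independent sets in layer $i$ have total weight at most $z^{m_i}$. It follows that $\|M_0\|_F^2\le nz^{m_1}$ and $\|M_i\|_F^2\le bz^{m_i+m_{i+1}}$. Now (1) gives the eigenvalue bound.

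For $(I,t)\in\mathcal S_L$, let $G_I$ be the graph induced by the vertices outside layers $0,\dots,L$ that have no neighbor in $I$. Put
$$
y(I,t)=\lambda^t\sqrt{w^I}\,Z(G_I,\lambda w).
$$
Splitting an independent set by layers shows that $Z_x(\lambda)=(Ty)(x)$. Since $\|y\|_2^2\le bz^bZ(\lambda)^2$, the last claim follows from $|u^{\mathsf T}Ty|\le\|T^{\mathsf T}u\|_2\|y\|_2$. ∎

### 3.2 Computing the Gram matrix

The sum (4) has at most $(n+1)^{2b}$ terms, so it can be evaluated directly in time polynomial in the input size and $(n+1)^b$. For bounded VC dimension we can do better.

**Lemma 5.** *Suppose that the cover has VC dimension at most a fixed constant $\nu$. For each $p\in\mathbb N$, the entries of $\Gamma$ can be computed with additive error $2^{-p}$, deterministically, in time polynomial in the input size and $2^{b+p}$.*

*Proof.* Take two copies of the graph induced by layers $1,\dots,L$ and identify them along layer $L$. Delete the neighbors of $x$ from the first copy, the neighbors of $x'$ from the second copy, and all vertices of weight zero. The resulting graph has a disjoint cover by at most $2b$ cliques, which we again call $\Lambda_a$. This cover has VC dimension at most $\nu$. Its quotient has maximum degree at most $2D$, and its edge set $E$ satisfies $|E|\le2bD$.

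Let $\Omega_a=\Lambda_a\cup\{\emptyset\}$, where $\emptyset$ has weight one. Orient the edges in $E$ arbitrarily. For $f=(a,a')\in E$, let $c_f\colon\Omega_a\times\Omega_{a'}\to\{0,1\}$ vanish exactly on pairs of adjacent vertices. Then
$$
\Gamma(x,x')=\sum_{\xi\text{ balanced}}\ \prod_aw(\xi_a)\prod_{f=(a,a')\in E}c_f(\xi_a,\xi_{a'}), \tag{5}
$$
where $\xi\in\prod_a\Omega_a$ is *balanced* if it selects equally many vertices in the two copies.

**Expanding one edge.** Fix $f=(a,a')$, and let $\pi$ be the distribution on $\Omega_{a'}$ proportional to $w$. Equip $\Omega_a$ with the pseudometric $(y,y')\mapsto\pi\big(c_f(y,\cdot)\ne c_f(y',\cdot)\big)$.

For $j\ge0$, greedily choose a maximal set $P_j\subseteq\Omega_a$ with pairwise distances greater than $2^{-j}$. For each $y$, choose $p_j(y)\in P_j$ within distance $2^{-j}$ of $y$. Note that $|P_0|=1$. Put
$$
c_{f,0}(y,v)=c_f(p_0(y),v),\qquad c_{f,j}(y,v)=c_f(p_j(y),v)-c_f(p_{j-1}(y),v)\quad(j\ge1).
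$$
These functions have three properties.

1. We have $c_f=\sum_jc_{f,j}$, and the sum is finite. Indeed, $c_f(p_j(y),\cdot)=c_f(y,\cdot)$ once $2^{-j}<\min\pi$.
2. We have $|c_{f,j}|\le1$ and $\pi(c_{f,j}(y,\cdot)\ne0)\le3\cdot2^{-j}$ for all $y$, by the triangle inequality.
3. For some $\kappa=\kappa(\nu)$, the function $c_{f,j}$ is a sum of at most $2^{\kappa j}$ products of a function of $y$ and a function of $v$, all with values in $\{-1,0,1\}$.

For the third property, write $c_f(p_j(y),v)=\sum_{q\in P_j}\mathbf 1\{p_j(y)=q\}\,c_f(q,v)$ and apply Haussler's bound. The element $\emptyset$ raises the VC dimension by at most one.

**Truncating.** Substitute $c_f=\sum_jc_{f,j}$ into (5), and let $S_{\mathbf j}$ be the contribution of the level vector $\mathbf j\in\mathbb N^E$. Write $|\mathbf j|=\sum_fj_f$.

The set $E$ splits into at most $4D$ matchings, and one of them carries total level at least $|\mathbf j|/(4D)$. Take absolute values, drop the balance condition, and bound the factors of all edges outside this matching by one. The remaining sum factorizes over the matching edges and the unmatched nodes. By property 2,
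$$
|S_{\mathbf j}|\le z^{2b}\,3^b\,2^{-|\mathbf j|/(4D)} .
$$
Consequently, for every $t\in\mathbb N$,
$$
\sum_{|\mathbf j|>t}|S_{\mathbf j}|\le(3z^2)^b\,2^{-t/(8D)}\big(1-2^{-1/(8D)}\big)^{-2bD}.
$$
This is at most $2^{-p}$ for a suitable $t\in O(b+p)$.

**Evaluating.** There are at most $2^{t+|E|}$ level vectors with $|\mathbf j|\le t$. By property 3, each of the corresponding $S_{\mathbf j}$ is a sum of at most $2^{\kappa t}$ expressions of the form $\sum_{\xi\text{ balanced}}\prod_ag_a(\xi_a)$ with explicit functions $g_a$. Such an expression is the constant coefficient of the Laurent polynomial
$$
\prod_a\Big(g_a(\emptyset)+\zeta^{\epsilon_a}\sum_{y\in\Lambda_a}g_a(y)\Big).
$$
Here $\epsilon_a$ is $0$ on layer $L$, and it is $1$ or $-1$ on the rest of the first or second copy, respectively. This coefficient is computable in polynomial time. ∎

### 3.3 Reducing the number of vertices

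We first treat a single clique. Set
$$
\delta=\frac{\eta^2}{256\,b\,z^{b+2}},\qquad K=\Big\lceil b\,\big(nz^{2b}/\delta\big)^{1/L}\Big\rceil .
$$
Then $K+1\le3b(C^bn/\eta^2)^{1/L}$ for a suitable $C=C(z)$.

**Lemma 6.** *Suppose that all weights are multiples of a rational number $\tau\in(0,\eta/(4n)]$. Within the time bounds of Theorem 3, the weights on $\Lambda_o$ can be replaced by nonnegative multiples of $\tau$ with the same total, at most $K+1$ of them nonzero, so that $\ln Z(\lambda)$ changes by at most $\eta$ for all $\lambda\in[0,1]$. The replacement can be deterministic, or random with expectation equal to the old weights.*

*Proof.* We may assume that $|\Lambda_o|>K$. By Section 3.2, we can compute a symmetric rational matrix $\tilde\Gamma$ whose entries are within $\delta/n$ of those of $\Gamma$. Thus $\|\tilde\Gamma-\Gamma\|\le\delta$ in operator norm.

By Lemma 4, all eigenvalues of $\tilde\Gamma$ other than the $K$ largest lie in $[-\delta,2\delta]$. Compute an approximate spectral decomposition of $\tilde\Gamma$ with rational factors and keep its $K$ leading terms. This takes polynomial time and gives a rational matrix $F$ of rank at most $K$ with $\|\tilde\Gamma-F\|\le3\delta$. Hence $\|\Gamma-F\|\le4\delta$.

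Regard $w$ as a vector indexed by $\Lambda_o$, and consider the polytope
$$
P=\Big\{v\in\mathbb R_{\ge0}^{\Lambda_o}: Fv=Fw,\ \sum_xv(x)=\sum_xw(x)\Big\}.
$$
It contains $w$. Its equations have rank at most $K+1$, so each of its vertices has at most $K+1$ nonzero entries.

In the deterministic version, let $v$ be any vertex of $P$. In the random version, write $w$ as a convex combination of vertices and draw $v$ according to the coefficients. Both a vertex and such a combination can be found in polynomial time [17, Section 6.5].

The vector $u=v-w$ satisfies $Fu=0$ and $\|u\|_2\le2z$. Therefore $u^{\mathsf T}\Gamma u\le16\delta z^2$. By (3) and Lemma 4, replacing $w$ by $v$ changes $Z(\lambda)$ by at most
$$
4\sqrt{\delta\,b\,z^{b+2}}\;Z(\lambda)=\frac\eta4Z(\lambda).
$$

It remains to round. Order $\Lambda_o$, let $t_j$ be the sum of the first $j$ entries of $v$, and replace the $j$-th entry by
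$$
\tau\big(\lfloor t_j/\tau+U\rfloor-\lfloor t_{j-1}/\tau+U\rfloor\big).
$$
Here $U=0$ in the deterministic version. In the random version, $U$ is uniform on $[0,1)$, which gives at most $n+1$ outcomes, all with rational probabilities.

The rounding preserves nonnegativity, zero entries and the total. In the random version it also preserves expectations. Each entry moves by less than $\tau$, so by (3) the partition function changes by at most a further $n\tau Z(\lambda)\le\eta Z(\lambda)/4$. The total relative change is at most $\eta/2$, and so the logarithm changes by at most $\eta$. ∎

*Proof of Theorem 3.* Choose a rational $\tau\le\eta/(4n)$ of polynomial bit length of which all weights are multiples. Apply Lemma 6 to $o=1,\dots,m$ in turn, each time with the current weights. The clique totals never change and all weights remain multiples of $\tau$. Thus the hypotheses of the lemma and the bounds on the bit lengths persist. Adding up the $m$ errors proves the deterministic statement.

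For the random version, fix an independent set $I$. Each step affects at most one factor of $w^I$ and preserves its conditional expectation. Hence $\mathbb E[(w')^I]=w^I$. For every outcome, $Z(G,\lambda w')$ is within a factor $\mathrm e^{\pm\eta m}$ of $Z(G,\lambda w)$. Dividing gives the bounds on $\mathbb E[\mu_{\lambda w'}(I)]$. ∎

## 4 The hard-sphere model

### 4.1 Grid representation

Let $(\ell,\rho)$ be admissible, and put $\hat x=\lfloor\rho x\rfloor/\rho$, coordinatewise, for $x\in\mathbb V$. Define
$$
\Delta(x,y)=\mathbf 1\{|\hat x-\hat y|<\sigma\}-\mathbf 1\{|x-y|<\sigma\},\qquad c_t(x,y)=\mathbf 1\{|x-y|\ge\sigma\}-t\Delta(x,y)
$$
for $t\in[0,1]$. Let $Z_t$ and $\mu_t$ be the partition function and the Gibbs distribution obtained by using the pair weight $c_t$ in place of the hard-sphere constraint.

Then $Z_0=Z(\mathbb V,\lambda)$ and $Z_1=Z(G_\rho,\lambda\rho^{-d})$. Moreover, $\mu_1$ is the law of a hard-core sample on $G_\rho$ whose points are shifted by independent uniform vectors in $[0,1/\rho)^d$. Since $0\le c_t\le1$, the one-point and two-point densities of $\mu_t$ are at most $\lambda$ and $\lambda^2$.

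Differentiating the series for $Z_t$ term by term gives
$$
\frac{\mathrm d}{\mathrm dt}\ln Z_t=-\frac{\lambda^2}2\int_{\mathbb V^2}\Delta(x,y)\,q_t(x,y)\,\mathrm dx\,\mathrm dy,
\qquad q_t(x,y)=\mathbb E_{\xi\sim\mu_t}\prod_{u\in\xi}c_t(x,u)c_t(y,u). \tag{6}
$$

**Lemma 7.** *Let $\theta=\frac{\lambda^2}2\int_{\mathbb V^2}|\Delta|$. Then $\theta\in O(\lambda^2|\mathbb V|/\rho)$, $|\ln Z_1-\ln Z_0|\le\theta$ and $d_{\mathrm{TV}}(\mu_0,\mu_1)\le\theta$.*

*Proof.* If $\Delta(x,y)\ne0$, then $\big||x-y|-\sigma\big|\le\sqrt d/\rho$, which proves the first claim. The second follows from (6), because $0\le q_t\le1$.

Under each of $\mu_0$ and $\mu_1$, the probability that some pair of particles has $\Delta\ne0$ is at most $\theta$. Given that there is no such pair, the two distributions coincide. This proves the third claim. ∎

### 4.2 A representation of almost linear size

*Proof of Theorem 1.* We may assume that $\lambda_0$ is an integer. Let $\rho=\lceil C'\ell/\eta\rceil/\ell$, where the constant $C'\ge2$ is so large that $\theta\le\eta|\mathbb V|/2$ in Lemma 7 for all $\lambda\le\lambda_0$.

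The graph $G_\rho$ has polynomial size. Its edges can be determined in polynomial time, because $\sigma^d$ is a rational multiple of a power of $\pi$, and a nonzero integer polynomial of fixed degree and height $H\ge2$ has absolute value at least $H^{-O(1)}$ at $\pi$ [18].

Give each vertex the weight $\lambda_0\rho^{-d}$. Fix a rational $s\in(0,\sigma/\sqrt d]$, and partition space into half-open cubes of side $s$. The grid points in each cube form a clique. This disjoint clique cover has the following properties.

- It has $m\in O(|\mathbb V|)$ cliques. Each has at most $n\in O(\eta^{-d})$ vertices and weight at most $\lambda_0(s+1)^d$.
- Adjacent cliques lie in cubes at distance less than $\sigma$. Thus the quotient has bounded degree, and its balls of radius $L\ge1$ have $O(L^d)$ nodes.
- Its VC dimension is at most $d+1$, the VC dimension of Euclidean balls.

Apply Theorem 3 with an accuracy $\eta'\in\Theta(\eta)$ such that $\eta'm\le\eta|\mathbb V|/2$, and with $L\in\Theta((\ln(1/\eta))^{1/d})$. We may take $b\in O(\ln(1/\eta))$. Then $2^b$ is polynomial in $1/\eta$, and the number of points left in each clique is at most
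$$
3b\exp\big(O(\ln(1/\eta))/L\big)=\exp\Big(O\big((\ln(1/\eta))^{1-1/d}\big)\Big).
$$
Let $X$ be the support of $w'$, and put $w=w'/\lambda_0$. Theorem 3 and Lemma 7 each contribute an error of at most $\eta|\mathbb V|/2$ to the logarithm of the partition function.

In the random version, Theorem 3 shows that the sampled independent set is within total variation distance $\eta|\mathbb V|/2$ of a hard-core sample on $G_\rho$. After the random shifts, its law is therefore within this distance of $\mu_1$. Lemma 7 completes the proof. ∎

The reduction in [1] lands below the tree threshold whenever $\lambda<\mathrm e/2^d$. This property survives sparsification.

**Observation 8.** *Let $\lambda_0<\mathrm e/2^d$. Within the size bound of Theorem 1, and after splitting vertices into adjacent twins, we can arrange that $\lambda_0$ times the largest weight times the maximum degree is at most a constant smaller than $\mathrm e$.*

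*Proof.* Each cube has total weight at most $W=(s+1/\rho)^d$. Let $k$ bound the number of its points, and put $\omega=sW/k$. Split each $x\in X$ into $\lceil w(x)/\omega\rceil$ pairwise adjacent twins that share its weight equally. This leaves the partition function unchanged.

All weights are now at most $\omega$, and each cube has at most $(1+s)W/\omega\in O(k)$ vertices. A ball of radius $\sigma$ has volume $2^d$, so it meets at most $2^d(1+s\sqrt d/\sigma)^d/s^d$ cubes. Hence $\omega$ times the maximum degree is at most
$$
2^d(1+s)\big(1+1/(s\rho)\big)^d\big(1+s\sqrt d/\sigma\big)^d .
$$
Choose $s$ small and then $C'$ large. ∎

## 5 Rate of convergence of the uniform grid

Put $R=\sigma\rho$. After scaling by $\rho$, two grid points are adjacent if their difference $k\in\mathbb Z^d$ satisfies $0<|k|<R$.

### 5.1 Lower bound

*Proof of Theorem 2, part 1.* Let $r_d(j)$ be the number of $k\in\mathbb Z^d$ with $|k|^2=j$. Let $\ell_0\ge2\sigma$, let $j$ be a large integer, and put $\rho_*=\sqrt j/\sigma$. Choose an integer $M$ with $M/\rho_*\in(\ell_0,2\ell_0)$, and consider the admissible pairs $(M/\rho,\rho)$ with $\rho$ close to $\rho_*$.

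Their graphs all have the vertex set $\{0,\dots,M-1\}^d$. Let $G^-$ be the graph at $\rho=\rho_*$, and let $G^+$ be the graph at slightly larger $\rho$. The additional edges of $G^+$ are the pairs at squared distance $j$. Since $\sqrt j\le M/2$, there are at least $\frac12(M/2)^dr_d(j)$ of them.

Put $\lambda_*=\lambda\rho_*^{-d}$, and add these edges one at a time. Adding $\{u,v\}$ to a graph $H$ multiplies its partition function by $1-p$, where
$$
p=\lambda_*^2\,\frac{Z(H-N[u]-N[v],\lambda_*)}{Z(H,\lambda_*)}\ge\lambda_*^2(1+\lambda_*)^{-|N[u]\cup N[v]|}\gtrsim\rho_*^{-2d}.
$$
The last step uses that all degrees are $O(\rho_*^d)$. Therefore
$$
\ln Z(G^-,\lambda_*)-\ln Z(G^+,\lambda_*)\gtrsim(M/\rho_*)^d\,r_d(j)\,\rho_*^{-d}.
$$
The hard-sphere partition function is continuous in $\ell$. It follows that $\operatorname{err}(M/\rho,\rho)\gtrsim r_d(j)\rho^{-d}$, either at $\rho=\rho_*$ or at all slightly larger $\rho$.

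The shell $1.2\,\sigma\rho_0\le|k|\le1.8\,\sigma\rho_0$ contains $\Omega(\rho_0^d)$ lattice points, on which $|k|^2$ takes $O(\rho_0^2)$ values. One of these values $j$ has $r_d(j)\gtrsim\rho_0^{d-2}$, which proves the first claim. The second follows from $r_d(5^i)\ge r_2(5^i)=4(i+1)$. ∎

### 5.2 A weighted lattice-point estimate

From now on, let $d\ge4$ and let $R$ be large. For $d\ge5$, it is classical that the number of lattice points in a ball of radius $R$ differs from its volume by $O(R^{d-2})$. We need a version with a weight that is only known to be Lipschitz. We prove it with the usual tools for this problem, Esseen's inequality and Weyl differencing (compare [19]), applied to small boxes and averaged over their position.

Write $h(y)=\sqrt{R^2-|y|^2}$ for $y\in\mathbb R^{d-1}$ with $|y|\le R$, and write $\psi(t)=\lceil t\rceil-t-\frac12$. Let $\mathcal A$ be the set of $a\in\mathbb Z^{d-1}$ with $h(a)\ge R/(2d)$. For a positive integer $\delta$, put
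$$
B_a=a+\{0,\dots,\delta-1\}^{d-1},\qquad\Psi_\delta(a)=\delta^{1-d}\sum_{y\in B_a}\psi(h(y)).
$$

**Lemma 9.** *There is a constant $c>0$ such that, for all integers $1\le\delta\le cR$,*
$$
R^{1-d}\sum_{a\in\mathcal A}|\Psi_\delta(a)|\lesssim\delta^{1-d/2}\ln(2\delta)+\delta^{-2}+\frac1R\sum_{1\le q\le R}q^{1-d/2}\ln(2q).
$$

*Proof.* For $a\in\mathcal A$, let $j=\lfloor h(a)\rfloor$. If $c$ is small, then $|h-j|\le C_0\delta$ on $B_a$, where $C_0=C_0(d)$.

Fix a smooth, even, compactly supported function $\varphi\colon\mathbb R\to[0,1]$ that equals one on $[-C_0,C_0]$. We take it to be the convolution of a bump function with the indicator of an interval with integer endpoints, so that its Fourier transform vanishes at all nonzero integers. Put $W(t)=\varphi((t-j)/\delta)$. For small $c$, the function $W$ is supported in $[R/(4d),2R]$.

Poisson summation gives $\sum_{t\in\mathbb Z}W(t)=\int W$. Moreover,
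$$
\sum_{t\in\mathbb Z,\ t<v}W(t)-\int_{-\infty}^vW=\psi(v)\qquad\text{for }|v-j|\le C_0\delta .
$$
Indeed, this holds at $v=j$ by symmetry, and both sides have the same increments as long as $W=1$.

Consequently, $\delta^{d-1}\Psi_\delta(a)=F_1(R^2)-F_2(R^2)$, where
$$
F_1(s)=\sum_{y\in B_a}\sum_{t\in\mathbb Z}W(t)\,\mathbf 1\{t^2+|y|^2<s\}
$$
and $F_2$ is defined in the same way with an integral over $t$. The two measures have equal mass, and $F_2'\lesssim\delta^{d-1}/R$. Define
$$
S(\alpha)=\sum_{t\in\mathbb Z}W(t)e(\alpha t^2),\quad I(\alpha)=\int W(t)e(\alpha t^2)\,\mathrm dt,\quad S_i(\alpha)=\sum_{a_i\le t<a_i+\delta}e(\alpha t^2).
$$
Inequality (2) with $A=\min\{1,\delta^2/R\}$ yields
$$
|\Psi_\delta(a)|\lesssim\delta^{1-d}\int_0^A|S-I|\prod_{i=1}^{d-1}|S_i|\,\frac{\mathrm d\alpha}\alpha+\delta^{-2}+\frac1R. \tag{7}
$$

**Small frequencies.** Let $\alpha\le\alpha_0=1/(8R)$. The function $e(-\alpha j^2)(S-I)(\alpha)$ vanishes at zero. By Poisson summation, its derivative is
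$$
2\pi\mathrm i\sum_{k\ne0}\int W(t)(t^2-j^2)\,e\big(\alpha(t^2-j^2)-kt\big)\,\mathrm dt .
$$
The amplitude is supported on an interval of length $O(\delta)$, and its $i$-th derivative is $O(R\delta^{1-i})$. The phase has first derivative at least $|k|/2$ in absolute value and second derivative $O(1/\delta)$. Four integrations by parts therefore bound the $k$-th integral by $O(R\delta^{-2}k^{-4})$.

Hence $|S-I|\lesssim\alpha R\delta^{-2}$. Since $|S_i|\le\delta$, this range contributes $O(\delta^{-2})$ to (7).

**Large frequencies.** Let $\alpha_0\le\alpha\le A$. One integration by parts gives $|I|\lesssim1/(\alpha R)\lesssim1$.

Let $H\in\Theta(\delta)$ be at least $\delta$ and at least the length of the support of $W$. For small $c$ we have $H\le R/4$. Let $N(\alpha)\ge1$ be the number of integers $i\in[0,H]$ for which $2\alpha i$ is within $1/R$ of an integer. We claim that, for every $v\colon\mathbb Z\to[0,1]$ supported on an interval of length $H$,
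$$
\sum_{|k|\le R}\Big|\sum_tv(t-k)e(\alpha t^2)\Big|^2\lesssim R\,\delta\,N(\alpha). \tag{8}
$$
To see this, majorize the indicator of $|k|\le R$ by $\Phi(k/R)$, where $\Phi$ is a nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]$. Expanding the square bounds the left side by a constant times $\delta\sum_{|i|\le H}\big|\sum_k\Phi(k/R)e(2\alpha ik)\big|$. By Poisson summation, the inner sum is $O(R)$, and it vanishes unless $2\alpha i$ is within $1/R$ of an integer. This proves (8).

Each value of $j=\lfloor h(a)\rfloor$ is taken by $O(R^{d-2})$ points $a$, because these points lie in a shell in $\mathbb R^{d-1}$ whose volume and surface area are $O(R^{d-2})$. Thus (8) gives
$$
\sum_{a\in\mathcal A}|S-I|^2\lesssim R^{d-1}\delta N(\alpha),\qquad\sum_{a\in\mathcal A}\prod_{i=1}^{d-1}|S_i|^2\lesssim\big(R\delta N(\alpha)\big)^{d-1}.
$$
By the Cauchy–Schwarz inequality, the large frequencies contribute
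$$
O\Big(\delta^{1-d/2}\int_{\alpha_0}^AN(\alpha)^{d/2}\,\frac{\mathrm d\alpha}\alpha\Big) \tag{9}
$$
to the left side of the lemma.

**Bounding the integral.** Suppose that $N(\alpha)>k$ for an integer $k\ge1$. Let $q$ be the least positive integer counted by $N(\alpha)$, and let $p$ be the integer with $|2\alpha q-p|\le1/R$. By minimality, $p$ and $q$ are coprime.

If $i$ is also counted, with $|2\alpha i-p'|\le1/R$, then $|pi-p'q|\le2H/R<1$. Hence $(i,p')$ is an integer multiple of $(q,p)$. As at least $k$ positive integers are counted, it follows that
$$
q\le H/k\qquad\text{and}\qquad|2\alpha q-p|\le1/(kR).
$$

If $p=0$, then $\alpha\le1/(2kR)$, which forces $k\le4$. For $1\le p\le2q$, the interval of possible $\alpha$ has measure $O(1/(pkR))$ with respect to $\mathrm d\alpha/\alpha$. We now use $N^{d/2}\lesssim1+\sum_{k\ge5}k^{d/2-1}\mathbf 1\{N>k\}$ and $A/\alpha_0\le8\delta^2$ to obtain
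$$
\int_{\alpha_0}^AN^{d/2}\,\frac{\mathrm d\alpha}\alpha
\lesssim\ln(2\delta)+\sum_{q\le H}\sum_{k\le H/q}k^{d/2-1}\frac{\ln(2q)}{kR}
\lesssim\ln(2\delta)+\frac{\delta^{d/2-1}}R\sum_{q\le R}q^{1-d/2}\ln(2q).
$$
Substituting this into (9) proves the lemma. ∎

Let $U,U'$ be independent and uniform on $[0,1)^d$. For $k\in\mathbb Z^d$, put
$$
\beta(k)=\mathbf 1\{|k|<R\}-\Pr\big[|k+U-U'|<R\big].
$$
This function is supported on the $O(R^{d-1})$ points with $\big||k|-R\big|\le\sqrt d$.

**Lemma 10.** *Let $g\colon\mathbb Z^d\to\mathbb R$ satisfy $|g|\lesssim1$ and $|g(k)-g(k')|\lesssim|k-k'|/R$. Then $\sum_k\beta(k)g(k)$ is $O(R^{d-2})$ if $d\ge5$, and $O(R^2\ln^2R)$ if $d=4$.*

*Proof.* On the support of $\beta$, some coordinate has absolute value at least $3R/(2d)$. Moreover, $\beta$ is invariant under permutations and sign changes of the coordinates. By a Lipschitz partition of unity in $k/R$, we may therefore assume that $g(k)=0$ unless $k_1\ge R/d$.

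For $y\in\mathbb Z^{d-1}$, put $f(y)=g(\lfloor h(y)\rfloor,y)$ if $|y|\le R$, and $f(y)=0$ otherwise. The function $f$ is bounded, is $O(1/R)$-Lipschitz, and is supported where $h\ge R/d$.

Suppose that $k_1\ge1$, that $\beta(k_1,y)\ne0$, and that $g(k_1,y)$ or $f(y)$ is nonzero. Then $k_1=h(y)+O(1)$, and so $g(k_1,y)=f(y)+O(1/R)$.

Let $Y$ consist of the last $d-1$ coordinates of $U-U'$. For $y$ in the support of $f$,
$$
\sum_{k_1\ge1}\beta(k_1,y)=\lceil h(y)\rceil-1-\big(\mathbb E[h(y+Y)]-\tfrac12\big)=\psi(h(y))+O(1/R),
$$
because $Y$ is bounded with mean zero and the second derivatives of $h$ near $y$ are $O(1/R)$. Hence
$$
\sum_k\beta(k)g(k)=\sum_af(a)\Psi_1(a)+O(R^{d-2}).
$$

We telescope over the powers of two $\delta\le cR$. Since $\Psi_{2\delta}(a)$ is the mean of $\Psi_\delta(a+u)$ over $u\in\{0,\delta\}^{d-1}$,
$$
\sum_af(a)\big(\Psi_\delta(a)-\Psi_{2\delta}(a)\big)=\sum_a\Big(f(a)-2^{1-d}\sum_uf(a-u)\Big)\Psi_\delta(a).
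$$
The bracket on the right is $O(\delta/R)$, and for small $c$ it vanishes outside $\mathcal A$. At the largest scale, $f$ itself is $O(\delta/R)$. Lemma 9 therefore gives
$$
\Big|\sum_af(a)\Psi_1(a)\Big|\lesssim R^{d-2}\sum_\delta\Big(\delta^{2-d/2}\ln(2\delta)+\frac1\delta+\frac\delta R\sum_{q\le R}q^{1-d/2}\ln(2q)\Big).
$$
The sum over $\delta$ is $O(1)$ for $d\ge5$ and $O(\ln^2R)$ for $d=4$. ∎

### 5.3 Upper bound

*Proof of Theorem 2, part 2.* Both logarithms in the definition of $\operatorname{err}(\ell,\rho)$ lie in $[0,\lambda|\mathbb V|]$, so we may assume that $\rho$ is large.

If $c_t(x,u)\ne c_t(x',u)$, then $\big||x-u|-\sigma\big|\le|x-x'|+\sqrt d/\rho$. Since $\mu_t$ has one-point density at most $\lambda$ and $0\le q_t\le1$, it follows that
$$
|q_t(x,y)-q_t(x',y')|\lesssim|x-x'|+|y-y'|+1/\rho. \tag{10}
$$
By Lemma 7 and (10), replacing $q_t(x,y)$ by $q_t(\hat x,\hat y)$ in (6) causes an error of $O(|\mathbb V|\rho^{-2})$. The integral of $\Delta$ over a pair of grid cells with offset $k/\rho$ equals $\rho^{-2d}\beta(k)$. Therefore
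$$
\frac{\mathrm d}{\mathrm dt}\ln Z_t=-\frac{\lambda^2|\mathbb V|}{2\rho^d}\sum_k\beta(k)g_t(k)+O(|\mathbb V|\rho^{-2}),
\qquad g_t(k)=\frac1{\rho^d|\mathbb V|}\sum_xq_t(x,x+k/\rho).
$$
The last sum is over the grid points $x\in\mathbb V$ with $x+k/\rho\in\mathbb V$.

Clearly $0\le g_t\le1$. When $k$ changes by a unit vector, each term changes by $O(1/\rho)$ by (10), and at most a fraction $2/(\rho\ell)$ of the grid points enter or leave the sum. Thus $g_t$ satisfies the hypotheses of Lemma 10, uniformly in $t$ and $\ell$. Applying that lemma and integrating over $t\in[0,1]$ completes the proof. ∎
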